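# Zero-error histories of discrete-time Markovian dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A memory that undergoes the same channel $\Phi$ at every time step has a *zero-error history*: the sequence of non-commutative confusability graphs of $\Phi,\Phi^2,\ldots$. We determine which sequences occur, up to heralded encodings. This equivalence preserves the unassisted zero-error capacities, also under tensor products. The histories are exactly the non-increasing sequences that settle on a fixed $*$-algebra, whereas classical Markov chains obey further constraints. As a consequence, there are two memories of dimension at most $d$ such that no number of copies of either one stores a bit perfectly for one step, while one copy of each stores a qubit perfectly for $\Omega(d)$ steps. We also construct primitive channels whose one-shot zero-error capacity vanishes after one step, but which store a bit for $\Omega(d^{3/2})$ steps with the help of one ebit. The exponent $3/2$ is optimal among primitive channels that have a nonzero Kraus operator of bounded rank.

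## 1 Introduction

A quantum memory left alone in a memoryless environment suffers the same noise at each time step. If one step is a channel $\Phi$ on a $d$-dimensional system, then storage for $n$ steps is communication through $\Phi^n$. The family $\{\Phi^n\}_{n\ge1}$ is called a discrete-time quantum Markov semigroup (dQMS). We are concerned with storage that makes no errors at all.

What a channel with Kraus operators $K_a$ can transmit without error depends only on its *operator system*, or non-commutative confusability graph [2],
$$S_\Phi=\operatorname{span}\{K_a^*K_b\}.$$
This space determines the one-shot zero-error quantum, classical and entanglement-assisted capacities $Q_0^{(1)}$, $C_0^{(1)}$ and $C_{0E}^{(1)}$.

Singh, Rahaman and Datta [1] showed that the chain $S_\Phi\subseteq S_{\Phi^2}\subseteq\cdots$ stops growing within $d^2$ steps. They introduced the *scrambling times*
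$$q(\Phi)\le c(\Phi)\le c_E(\Phi),$$
the first times at which the three capacities of $\Phi^n$ vanish, and noted that an example of Duan [3] gives $c<c_E$. Later work has concentrated on the end of the chain. Its last term is equivalent to a $*$-algebra [4], the information that survives forever is understood [5, 7], and there are further stabilization bounds under detailed balance [6].

We ask what can happen before the end. Every operator system belongs to some channel, if the output may be larger than the input [3], and a sequential realization problem with two different channels is studied in [8]. In a dQMS, a single channel has to produce the whole sequence, and every state it passes through is also an admissible input.

To compare operator systems on different spaces, we use the following order. For $S\subseteq\mathcal L(\mathcal H)$ and $T\subseteq\mathcal L(\mathcal H')$, write $S\preceq T$ if there is a space $E$ of operators $\mathcal H\to\mathcal H'$, with no common kernel, such that
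$$E^*TE\subseteq S.$$
Write $S\simeq T$ if $S\preceq T\preceq S$. Thus $S\preceq T$ says that $T$ is at least as good as $S$ after a *heralded encoding*: an encoding that succeeds with nonzero probability on every input and reports failure to the sender. This is Stahlke's notion of homomorphism [9] with trace preservation relaxed.

Equivalent systems have the same $C_0^{(1)}$ and $Q_0^{(1)}$, and they remain equivalent after tensoring with any third system. They also agree on whether $C_{0E}^{(1)}$ vanishes (Lemma A.5).

### 1.1 Main results

We address three questions.

- Which sequences of operator systems are histories of a dQMS?
- Can memories that scramble in one step have a long lifetime when used together?
- By how much can entanglement postpone scrambling in dimension $d$?

The first has a complete answer up to $\simeq$. Recall that a channel is *primitive* if its powers send every state to one full-rank state in the limit.

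**Theorem 1.1.** *For operator systems $S_1,S_2,\ldots$ on finite-dimensional spaces, the following are equivalent.*

1. *There is a channel $\Phi$ on a finite-dimensional system with $S_{\Phi^n}\simeq S_n$ for all $n\ge1$.*
2. *$S_1\succeq S_2\succeq\cdots$, and there is a unital $*$-algebra $\mathcal A$ with $S_n\simeq\mathcal A$ for all large $n$.*

*If $\mathcal A$ consists of all operators on its space, then $\Phi$ can be chosen unital and primitive. If moreover $S_1\subseteq\cdots\subseteq S_N=S_{N+1}=\cdots=\mathbb M_m$, then dimension $(N+1)m^2$ suffices.*

The implication $(1)\Rightarrow(2)$ comes from [1, 4]. The converse is the new part. It turns zero-error effects of single channels into effects that last for any prescribed time, which answers the second question.

**Corollary 1.2.** *There is a constant $\kappa$ such that, for every $N\ge1$, the following unital primitive channels exist.*

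1. *For any integers $1\le a\le b\le N$, a channel in dimension $4(N+1)$ with $(q,c,c_E)=(a,b,N)$.*
2. *Channels $\Phi_1,\Phi_2$ in dimension at most $\kappa N$ with $c(\Phi_1^{\otimes k})=c(\Phi_2^{\otimes k})=1$ for all $k$, but $q(\Phi_1\otimes\Phi_2)=N$.*
3. *A channel $\Phi$ in dimension at most $\kappa N$ with $c(\Phi)=1$ and $q(\Phi\otimes\Phi)=N$.*

Parts 2 and 3 start from the superactivation theorem of Cubitt and Smith [10]. Storage times of superactivating channels were suggested as a topic in [11], in the setting of active error correction.

These lifetimes are linear in the dimension. With entanglement assistance they can be longer.

**Theorem 1.3.** *For every odd $s\ge3$, there is a primitive channel $\Phi$ in dimension $d=4(s^2+s+1)$ with*
$$c(\Phi)=1,\qquad c_E(\Phi)>\frac{s^2(s-1)}2=\Big(\frac1{16}-o(1)\Big)d^{3/2}.$$
*One ebit suffices for the lower bound. The span of the Kraus operators of $\Phi$ contains an operator of rank two.*

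**Theorem 1.4.** *Let $\Phi$ be a primitive channel in dimension $d$ whose Kraus span contains a nonzero operator of rank at most $r$. Then*
$$c_E(\Phi)\le c(\Phi)+6^r r^2\,d^{3/2}.$$
*If $r=1$, then $c_E(\Phi)\le c(\Phi)+d$.*

The channels in Corollary 1.2 have rank-one operators in their Kraus spans. So, for the classes in Theorem 1.4, the optimal exponent of $c_E-c$ is $1$ when $r=1$, and $3/2$ for every fixed $r\ge2$.

### 1.2 Proof ideas

The main tool is a *head-start lemma*. For a channel with Kraus span $K$, the history is obtained by iterating $F\mapsto K^*FK$ from $F=\mathbb C\mathbb 1$. We show that the iteration can be made to start from a larger system $F$, provided $F$ can be built up one step of the iteration at a time.

To do so, we adjoin an ancilla and write a basis of $F$ into the Gram operator $G$ of a slightly deformed inner product. We then perturb the channel, keeping its Kraus span, so that it preserves the deformed trace. Conjugation by $G^{1/2}$ gives the required channel. This last step is the familiar normalization of a completely positive map by a positive eigenvector [12]. Here we prescribe the eigenvector and solve for the map.

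For Theorem 1.1, we use a clock that can advance by one or fall back arbitrarily, and we place $S_n$ at position $n$. Falling back makes the reading of the clock useless as a message, and it does not harm a code that starts at position $0$.

For Theorem 1.3, the clock runs in laps of slightly different lengths, and each lap applies a Pauli operator to a qubit. The clock is modelled on Wielandt's digraph [13, 14]. Its arithmetic resembles that of the Frobenius problem with three generators, where the exponent $3/2$ also occurs [15].

Theorem 1.4 uses rank reduction by compression, as in [16, 17]. When that reduction gets stuck, the compressed operators form a finite Heisenberg group. A short integer relation among three lengths then produces an operator of rank one. Complete proofs are in Appendix B.

### 1.3 Auxiliary results

Appendix C shows why Theorem 1.1 takes the form it does.

- If a classical channel satisfies $S_\Phi\simeq S_{\Phi^2}$, then it is equivalent to a noiseless classical channel. So a classical memory cannot be equivalent to the pentagon channel at both of its first two steps, although a quantum memory can remain so for any finite time.
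- Heralding is needed. The same example shows that Theorem 1.1 fails if all encodings must preserve the trace.

## 2 Discussion and outlook

Up to heralded encodings, the semigroup law restricts zero-error storage in only two ways: the memory cannot improve, and it must end at an algebra. In particular, without a bound on the dimension, the lifetime of one memory gives no upper bound on the lifetime of two copies.

Our equivalence controls whether $C_{0E}^{(1)}$ vanishes, but we make no claim about its positive values. The constructions also use small perturbations, so the overlaps that cause scrambling are nonzero but small. They give no separation at a fixed positive error tolerance.

Two problems remain open. The first is to characterize histories under trace-preserving encodings, for which Proposition C.1 gives one obstruction. The second is to remove the hypotheses of Theorem 1.4. For arbitrary channels with finite $c$, Theorem 1.3 and [1] place the optimal exponent of $c_E-c$ between $3/2$ and $2$, and we have not determined it.

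## Appendix A: Preliminaries

All Hilbert spaces are finite-dimensional, and $\mathbb M_m$ denotes the $m\times m$ complex matrices. An operator system is a $*$-closed subspace of $\mathcal L(\mathcal H)$ containing $\mathbb 1$. It is *full* if it equals $\mathcal L(\mathcal H)$. A product of subspaces always means the span of the products.

If $K$ is the span of the Kraus operators of $\Phi$, then $K$ has no common kernel, and
$$S_{\Phi^n}=(K^*)^nK^n,\qquad S_{\Phi^{n+j}}=(K^*)^jS_{\Phi^n}K^j.$$

### A.1 Known results

A *code* for $S$ is a family of nonzero subspaces whose projections satisfy $P_kSP_k=\mathbb CP_k$, and $P_kSP_l=0$ for $k\ne l$.

**Fact A.1** [2, 3]. $C_0^{(1)}(\Phi)$ is the logarithm of the largest number of subspaces in a code for $S_\Phi$, and $Q_0^{(1)}(\Phi)$ is the logarithm of the largest dimension of such a subspace. Moreover, $C_0^{(1)}(\Phi)=0$ if and only if $S_\Phi^\perp$ contains no rank-one operator, and $C_{0E}^{(1)}(\Phi)=0$ if and only if $S_\Phi$ is full.

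**Fact A.2.** A channel is primitive if and only if $K^n=\mathbb M_d$ for some $n$, and then this holds for all larger $n$ [18]. The time $c(\Phi)$ is finite if and only if $\Phi$ is *mixing*, meaning that $\Phi^n(\rho)$ converges to a state independent of $\rho$ [1].

**Fact A.3** [10]. There are channels $\mathcal N_1,\mathcal N_2$ with $C_0^{(1)}(\mathcal N_i^{\otimes k})=0$ for $i=1,2$ and all $k$, and with $Q_0^{(1)}(\mathcal N_1\otimes\mathcal N_2)\ge1$.

**Fact A.4** [12, Chapter 6; 19]. For every channel $\Phi$, some subsequence $\Phi^{n_i}$ converges to an idempotent channel $\mathcal P$. Its outputs are supported on a subspace $\mathcal H_r=\bigoplus_k\mathcal H_{k,1}\otimes\mathcal H_{k,2}$. Its restriction to $\mathcal L(\mathcal H_r)$ is
$$\mathcal P_r(X)=\bigoplus_k\operatorname{Tr}_{k,2}(P_kXP_k)\otimes\rho_k,$$
where $P_k$ projects onto the $k$th summand and the $\rho_k$ are full-rank states.

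### A.2 Heralded encodings

**Lemma A.5.** *The relation $\preceq$ is a preorder. If $S\preceq T$, then:*

1. *every code for $S$ yields a code for $T$ with the same dimensions;*
2. *$S\otimes S'\preceq T\otimes T'$ whenever $S'\preceq T'$;*
3. *if $T$ is full, so is $S$.*

*Proof.* Products and tensor products of spaces with no common kernel have no common kernel. This gives transitivity and (2), and reflexivity is clear.

Let $E$ witness $S\preceq T$. Given a code for $S$, choose $A_k\in E$ with $A_kP_k\neq0$. Since $A_k^*A_k\in S$, the operator $A_k$ is a nonzero multiple of an isometry on the $k$th subspace. Since $A_k^*TA_l\subseteq S$, the images form a code for $T$. This proves (1).

The ranges of the operators in $E^*$ span $\mathcal H$. Hence $E^*\mathcal L(\mathcal H')E=\mathcal L(\mathcal H)$, which proves (3). ∎

## Appendix B: Main results

### B.1 The head-start lemma

Let $\mathsf V$ be a finite set of clock positions. A subspace $F\subseteq\mathcal L(\mathbb C^{\mathsf V}\otimes\mathbb C^m)$ is *blockwise* if $F=\bigoplus_{x,y}|x\rangle\langle y|\otimes F_{xy}$ for some subspaces $F_{xy}\subseteq\mathbb M_m$. For blockwise $K$ and $F$, the space $K^*FK$ is blockwise, with
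$$(K^*FK)_{xy}=\sum_{x',y'}(K_{x'x})^*F_{x'y'}K_{y'y}.\tag{1}$$
Put $D=\operatorname{span}\{|x\rangle\langle x|\otimes\mathbb 1:x\in\mathsf V\}$.

**Lemma B.1.** *Let $\Lambda$ be a channel on $\mathbb C^{\mathsf V}\otimes\mathbb C^m$ with blockwise Kraus span $K$. Let*
$$D=F^{(0)}\subseteq F^{(1)}\subseteq\cdots\subseteq F^{(J)}=F$$
*be blockwise operator systems with $F^{(i)}\subseteq K^*F^{(i-1)}K$ for $1\le i\le J$. Put $T_n=(K^*)^nFK^n$.*

*Then there are an operator $G>0$ and a channel $\Phi$ on $\mathcal H=\mathbb C^m\otimes\mathbb C^{\mathsf V}\otimes\mathbb C^m$, with Kraus span $G^{1/2}(\mathbb M_m\otimes K)G^{-1/2}$, such that*
$$S_{\Phi^n}=G^{-1/2}(\mathbb M_m\otimes T_n)G^{-1/2}\simeq T_n\qquad(n\ge1).\tag{2}$$

*Suppose also that $\Lambda$ is unital, that $F_{xy}=0$ for $x\ne y$, and that some $z$ has $K_{yz}=\mathbb M_m$ for all $y$. Then $\Phi$ can be chosen unital.*

*Proof.* Write $\hat K=\mathbb M_m\otimes K$ and $\hat D=\mathbb M_m\otimes D$. Since $K$ is blockwise, $\hat D\hat K=\hat K$.

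Let $\mathfrak L$ be the span of the maps $X\mapsto A^*XB$ with $A,B\in\hat K$. For a fixed basis $(A_a)$ of $\hat K$, each map in $\mathfrak L$ has a unique expression $\sum C_{ab}A_a^*XA_b$. It preserves Hermiticity exactly when its coefficient matrix $C$ is Hermitian. It has the form $\sum_k B_k^*XB_k$, with the $B_k$ spanning $\hat K$, exactly when $C>0$.

*Step 1: the Gram operator.* Choose a Hermitian basis $g_1,\ldots,g_{m^2}$ of $\mathbb M_m$ with $g_1=\mathbb 1$ and the other elements traceless. For each $x,y$, choose a basis $s_{xy1},s_{xy2},\ldots$ of $F_{xy}$ by successively extending bases of $F^{(0)}_{xy}\subseteq F^{(1)}_{xy}\subseteq\cdots$. We can arrange that $s_{xx1}=\mathbb 1$ and $s_{yx\mu}=s_{xy\mu}^*$.

The *level* of $(x,y,\mu)$ is the least $i$ with $s_{xy\mu}\in F^{(i)}_{xy}$. For $\varepsilon>0$, define
$$Y_i=\sum_{(x,y,\mu)\text{ of level }i}g_\mu\otimes|x\rangle\langle y|\otimes s_{xy\mu},\qquad G=\sum_{i=0}^J\varepsilon^iY_i .$$
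Each $Y_i$ is Hermitian and $Y_0=\mathbb 1$, so $G>0$ for small $\varepsilon$.

Every linear map on $\mathbb M_m$ is a sum of two-sided multiplications. Hence, given $(x,y,\mu)$ and $g\in\mathbb M_m$, some sum of maps $X\mapsto a^*Xb$ with $a,b\in\hat D$ acts as
$$g_\mu\otimes|x\rangle\langle y|\otimes s_{xy\mu}\ \longmapsto\ g\otimes|x\rangle\langle y|\otimes s_{xy\mu}\tag{3}$$
and annihilates all the other terms of all the $Y_i$. In particular,
$$\hat DG\hat D=\mathbb M_m\otimes F.\tag{4}$$

*Step 2: a completely positive map that fixes $G$.* For $i\ge1$, the hypothesis gives $Y_i\in\hat K^*(\mathbb M_m\otimes F^{(i-1)})\hat K$. Composing the maps (3) with two-sided multiplications by $\hat K$, we obtain maps $\Delta_{ij}\in\mathfrak L$, for $j<i$, such that
$$Y_i=\sum_{j<i}\Delta_{ij}(Y_j),\qquad \Delta_{ij}(Y_l)=0\quad(l\ne j).$$
Replace each $\Delta_{ij}$ by $X\mapsto\frac12\big(\Delta_{ij}(X)+\Delta_{ij}(X^*)^*\big)$. The identities still hold, and the maps now preserve Hermiticity.

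Let $\Theta$ completely depolarize the first tensor factor and dephase the clock. Its Kraus span is $\hat D$. It fixes $Y_0$. It annihilates every other $Y_i$, because each term of positive level has $x\ne y$ or $\mu\ge2$.

Put $\Psi_0=(\mathrm{id}\otimes\Lambda^*)\circ\Theta$. Its coefficient matrix is positive definite, since $\hat D(\mathbb 1\otimes K)=\hat K$. Define
$$\Psi=\Psi_0+\sum_{j<i}\varepsilon^{i-j}\Delta_{ij}.$$
Then
$$\Psi(G)=\mathbb 1+\sum_{i\ge1}\varepsilon^i\sum_{j<i}\Delta_{ij}(Y_j)=G.$$
For small $\varepsilon$, the coefficient matrix of $\Psi$ is still positive definite. So $\Psi(X)=\sum_kB_k^*XB_k$ with the $B_k$ spanning $\hat K$.

*Step 3: the channel.* Since $\Psi(G)=G$, the operators $G^{1/2}B_kG^{-1/2}$ are the Kraus operators of a channel $\Phi$. By (4) and $\hat D\hat K=\hat K$,
$$G^{1/2}S_{\Phi^n}G^{1/2}=(\hat K^*)^nG\hat K^n=(\hat K^*)^n(\mathbb M_m\otimes F)\hat K^n=\mathbb M_m\otimes T_n.$$
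The operators $(\langle a|\otimes\mathbb 1)G^{-1/2}$, for $1\le a\le m$, witness $S_{\Phi^n}\preceq T_n$. The operator $G^{1/2}(|1\rangle\otimes\mathbb 1)$ witnesses $T_n\preceq S_{\Phi^n}$. This proves (2).

*Step 4: unitality.* Assume the additional hypotheses, and let $P=\mathbb 1\otimes|z\rangle\langle z|\otimes\mathbb 1$. Then $P$ commutes with $G$, and $\mathcal L(\mathcal H)P\subseteq\hat K$. Hence every linear map with range in $P\mathcal L(\mathcal H)P$ belongs to $\mathfrak L$.

As $\varepsilon\to0$, the channel $\Phi$ tends to the unital channel $\Theta\circ(\mathrm{id}\otimes\Lambda)$. So the traceless Hermitian operator $R=\mathbb 1-\Phi(\mathbb 1)$ tends to $0$. The map
$$\Phi'(\rho)=\Phi(\rho)+\frac{\operatorname{Tr}(P\rho)}{\operatorname{Tr}P}\,R$$
is unital and trace-preserving. Passing from $\Phi$ to $\Phi'$ adds to $\Psi$ the map
$$X\longmapsto \frac{\operatorname{Tr}(G^{-1/2}RG^{-1/2}X)}{\operatorname{Tr}P}\,PGP.$$
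This map lies in $\mathfrak L$, preserves Hermiticity, and tends to $0$. For small $\varepsilon$, the coefficient matrix therefore stays positive definite. So $\Phi'$ is a channel with the same Kraus span as $\Phi$, and it also satisfies (2). ∎

### B.2 Characterization of all histories

We first realize nested chains on a fixed space.

**Proposition B.2.** *Let $\mathcal B\subseteq\mathbb M_m$ be an algebra containing $\mathbb 1$, not necessarily $*$-closed, that is the Kraus span of a channel. Let*
$$S_1\subseteq\cdots\subseteq S_N=S_{N+1}=\cdots=\mathcal B^*\mathcal B$$
*be operator systems. Then some channel $\Phi$ in dimension $(N+1)m^2$ satisfies $S_{\Phi^n}\simeq S_n$ for all $n\ge1$. If $\mathcal B=\mathbb M_m$, then $\Phi$ can be chosen unital and primitive, with a rank-one operator in its Kraus span.*

*Proof.* Let $\mathsf V=\{0,\ldots,N\}$ and $S_0=\mathbb C\mathbb 1$. Allow the clock to move from $x$ to $y$ exactly when $y\le x+1$. Some doubly stochastic matrix has precisely this support: average the permutation matrices of the cycles $a\to a+1\to\cdots\to b\to a$ over $0\le a\le b\le N$.

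Let $\Lambda$ measure the clock and move it according to this matrix. If the outcome is $N$, it also applies to $\mathbb C^m$ a channel with Kraus span $\mathcal B$. When $\mathcal B=\mathbb M_m$, we take this channel to be completely depolarizing, so that $\Lambda$ is unital. For allowed moves, $K_{yx}=\mathbb C\mathbb 1$ if $x<N$, and $K_{yN}=\mathcal B$. All other blocks vanish.

For $0\le i\le N$, let $F^{(i)}$ be block diagonal, with
$$F^{(i)}_{xx}=\begin{cases}S_x,&x>N-i,\\ \mathbb C\mathbb 1,&x\le N-i.\end{cases}$$
By (1), the $(N,N)$ block of $K^*F^{(i-1)}K$ contains $\mathcal B^*\mathcal B=S_N$. For $x<N$, its $(x,x)$ block contains $F^{(i-1)}_{x+1,x+1}$, which contains $F^{(i)}_{xx}$. So Lemma B.1 applies, with $F_{xx}=S_x$ for every $x$.

We claim that
$$(T_n)_{xy}\supseteq S_n\ \text{ for all }x,y,\qquad (T_n)_{00}=S_n.\tag{5}$$
From every position there is a walk of length $n$ to $\min(n,N)$: move to $1$, advance, and wait at $N$ if necessary. Every nonzero block of $K$ contains $\mathbb 1$, so the inclusion in (5) follows.

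If $n<N$, walks of length $n$ from $0$ stay in $\{0,\ldots,n\}$ and act trivially on $\mathbb C^m$. Hence $(T_n)_{00}\subseteq S_n$. If $n\ge N$, every block of $T_n$ lies in $\mathcal B^*S_N\mathcal B=S_N$. This proves (5).

By (5), the operators $\langle x|\otimes\mathbb 1$ witness $T_n\preceq S_n$, and $|0\rangle\otimes\mathbb 1$ witnesses $S_n\preceq T_n$. Thus $S_{\Phi^n}\simeq S_n$.

If $\mathcal B=\mathbb M_m$, the last part of Lemma B.1 applies with $z=N$. Every position reaches $N$ in exactly $N$ moves, so $K^{N+1}$ is the whole matrix algebra and $\Phi$ is primitive. Finally, $\mathbb M_m\otimes K$ contains rank-one operators, and similarity preserves rank. ∎

**Proof of Theorem 1.1.** $(2)\Rightarrow(1)$. Let $S_n$ act on $\mathcal H_n$. We may assume that $S_n=\mathcal A$ for all $n\ge N$. Put $\mathbb C^m=\bigoplus_{t=1}^N\mathcal H_t$, with projections $P_t$. For $n\le N$, define
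$$\tilde S_n=\{X\in\mathbb M_m: P_tXP_t\in S_t\text{ for all }n\le t\le N\}.$$
These operator systems increase with $n$.

The inclusion of $\mathcal H_n$ witnesses $S_n\preceq\tilde S_n$. For the reverse relation, let $E_t$ witness $S_t\preceq S_n$ when $t\ge n$, and let $E_t$ consist of all operators $\mathcal H_t\to\mathcal H_n$ when $t<n$. Then $\sum_tE_tP_t$ witnesses $\tilde S_n\preceq S_n$.

Now put
$$\mathcal B=\mathcal AP_N+\mathbb M_m(\mathbb 1-P_N).$$
This is the algebra of operators that preserve $\mathcal H_N$ and restrict there to an element of $\mathcal A$. It contains $\mathbb 1$. It is the Kraus span of a channel: take suitably scaled unitaries spanning $\mathcal A$ on $\mathcal H_N$, together with suitably scaled matrix units spanning $\mathbb M_m(\mathbb 1-P_N)$. Moreover,
$$\tilde S_N=\mathcal B+\mathcal B^*\subseteq\mathcal B^*\mathcal B\subseteq\tilde S_N.$$
Proposition B.2 now gives the required channel.

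If $\mathcal A$ is full, then $\tilde S_N=\mathbb M_m$, and we use $\mathcal B=\mathbb M_m$ instead. For a chain that is already nested and ends at $\mathbb M_m$, we apply Proposition B.2 directly.

$(1)\Rightarrow(2)$. This is due to [1, 4], and we recall the argument. The spaces $S_{\Phi^n}$ increase under inclusion. So they are non-increasing for $\preceq$, and they equal a fixed space $T$ from some time $N$ on.

Take $\mathcal P=\lim\Phi^{n_i}$ from Fact A.4. For fixed $X$, the quantity $\sum_{a,b}|\operatorname{Tr}(X^*K_a^*K_b)|^2$ is a polynomial in the Choi matrix of a channel. It vanishes exactly when $X$ is orthogonal to the channel's operator system. Taking limits gives $S_{\mathcal P}\subseteq T$. Also $\mathcal P=\mathcal R\circ\Phi^N$ for a limit point $\mathcal R$ of $\Phi^{n_i-N}$, so $S_{\mathcal P}\supseteq T$.

Since $\mathcal P_r$ is a restriction of $\mathcal P$ and $\mathcal P=\mathcal P_r\circ\mathcal P$, we have $T\simeq S_{\mathcal P_r}$. The latter is the $*$-algebra $\bigoplus_k\mathbb 1\otimes\mathcal L(\mathcal H_{k,2})$. ∎

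### B.3 Prescribed and superactivated lifetimes

Let $\mathsf X$ and $\mathsf Z$ be the usual Pauli matrices.

**Proof of Corollary 1.2.** In each part we use Proposition B.2 with $\mathcal B=\mathbb M_m$, and then Lemma A.5.

(1) Take $m=2$ and
$$S_n=\begin{cases}\mathbb C\mathbb 1,&n<a,\\ \operatorname{span}\{\mathbb 1,\mathsf Z\},&a\le n<b,\\ \operatorname{span}\{\mathbb 1,\mathsf Z,\mathsf X\},&b\le n<N,\\ \mathbb M_2,&n\ge N.\end{cases}$$
The first system transmits a qubit, and the second transmits a bit but no qubit. The third is not full, and its orthogonal complement is spanned by an invertible matrix. Fact A.1 gives the three times.

(2) Take $\mathcal N_1,\mathcal N_2$ from Fact A.3. Let $\Phi_i$ realize the chain that equals $S_{\mathcal N_i}$ for $n<N$ and is full from time $N$ on. Its dimension is a constant multiple of $N+1$. The operator system of a tensor product is the tensor product of the operator systems. Hence $c(\Phi_i^{\otimes k})=1$, while $(\Phi_1\otimes\Phi_2)^n$ transmits a qubit exactly when $n<N$.

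(3) On the direct sum of the two input spaces, let $S$ consist of the operators whose diagonal blocks lie in $S_{\mathcal N_1}$ and $S_{\mathcal N_2}$, respectively. Then $S^\perp=S_{\mathcal N_1}^\perp\oplus S_{\mathcal N_2}^\perp$ contains no rank-one operator. Also $S_{\mathcal N_i}\preceq S$ for both $i$, so $S\otimes S$ has a two-dimensional code. Realize the chain that equals $S$ for $n<N$ and is full afterwards. ∎

### B.4 A superlinear separation

**Proof of Theorem 1.3.** Write $s=2k+1$ and $L=s^2$. Take $m=2$ and $\mathsf V=\{0,\ldots,L+s\}$. For $p\in\mathbb Z_2^2$, put $\sigma_p=\mathsf X^{p_1}\mathsf Z^{p_2}$.

*Step 1: the clock.* From $x\ge1$, the clock moves to $x-1$, and this move has label $(0,0)$. From $0$, it moves to $L-1+a+sb$, with a uniformly random label $(a,b)\in\{0,1\}^2$. The channel $\Lambda$ measures the clock, makes a move, and applies $\sigma_u$ to the qubit, where $u$ is the label. Its Kraus span $K$ is blockwise.

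A *configuration* $(x,y,p)$ stands for the operator $|x\rangle\langle y|\otimes\sigma_p$. These operators form an orthogonal basis. The *successors* of $(x,y,p)$ are the configurations $(x',y',p+u+v)$, where $x\to x'$ and $y\to y'$ are moves with labels $u$ and $v$. If $F$ is spanned by a set $\Sigma$ of configurations, then (1) shows that $K^*FK$ is spanned by the configurations with a successor in $\Sigma$.

Put $\Omega=\mathbb Z_L\times\mathbb Z_2^2$, and define
$$\varphi(x,y,p)=(x-y,\,p)\in\Omega,\qquad h:\mathbb Z^2\to\Omega,\quad h(a,b)=\big(a+sb,\,(a,b)\big).$$
Passing to a successor adds $h(u-v)$ to $\varphi$. The homomorphism $h$ is onto, since $h(L,0)$ and $h(0,s)$ generate $\{0\}\times\mathbb Z_2^2$ and $h(1,0)$ has first coordinate $1$.

*Step 2: a forbidden set.* Let
$$Q=\{-k,\ldots,k\}^2,\qquad \xi=(0,(0,1)),\qquad \Xi=\xi+h(Q).$$
The map $(a,b)\mapsto a+sb$ is a bijection from $Q$ to $\mathbb Z_L$. So $\Xi$ has exactly one element above each point of $\mathbb Z_L$. In particular, $0\notin\Xi$. Also $\Xi=-\Xi$.

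We claim that $\Omega\setminus\Xi$ is connected under the steps $\pm h(1,0)$ and $\pm h(0,1)$. Since $L$ is odd, a nonzero element of $\ker h$ has the form $2w$ with $w_1+sw_2\equiv0\pmod L$. Such a $w$ cannot be a difference of two points of $Q$, so $\|w\|_\infty\ge s$. Thus $h^{-1}(\Xi)$ is a union of translates of $Q$ whose centres are at sup-distance at least $2s$ from one another.

The lattice points at sup-distance $k+1$ from a centre form a connected ring that avoids all these squares. Any nearest-neighbour path in $\mathbb Z^2$ with endpoints outside the squares can be rerouted along the rings. Applying $h$ proves the claim.

*Step 3: the head start.* Let $\Sigma=\varphi^{-1}(\Omega\setminus\Xi)$, and let $F$ be its span. We show that every configuration in $\Sigma$ reaches one of the form $(x,x,0)$ through successors in $\Sigma$.

Moves with label $(0,0)$ are always available and leave $\varphi$ unchanged. To add $h(u)$, for $u=(1,0)$ or $(0,1)$, use zero labels until the first clock is at $0$. Then give that clock the label $u$, and give the other the label zero. To subtract $h(u)$, exchange the roles of the clocks. By Step 2, we can reach $\varphi=0$ inside $\Sigma$. After $s+1$ further moves with zero labels, both clocks lie in $\{0,\ldots,L-1\}$ and therefore coincide.

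Let $F^{(i)}$ be spanned by the configurations of $\Sigma$ that reach some $(x,x,0)$ inside $\Sigma$ in at most $i$ steps. Then $F^{(0)}=D$, and $F^{(i)}=F$ for large $i$. Exchanging the clocks negates $\varphi$ and preserves succession, so each $F^{(i)}$ is $*$-closed. Every $(x,x,0)$ has a successor of the same form, so $F^{(i)}\subseteq K^*F^{(i-1)}K$. Lemma B.1 now gives a channel $\Phi$ in dimension $4(s^2+s+1)$.

*Step 4: scrambling in one step.* We have $T_1\supseteq F$. The space $F^\perp$ is blockwise, and each of its blocks is spanned by one Pauli matrix. So every nonzero element of $T_1^\perp$ has an invertible $2\times2$ block, and none has rank one. Hence $c(\Phi)=1$, and $\Phi$ is mixing by Fact A.2.

The clock graph is strongly connected, and its laps carry all four Pauli matrices. Therefore $K$ generates the full matrix algebra, and so does the Kraus span of $\Phi$. The support of the fixed state is invariant under this span, so it is the whole space. Thus $\Phi$ is primitive. Since $K$ contains rank-two operators, so does the Kraus span of $\Phi$.

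*Step 5: storage with one ebit.* Start from the configuration $(0,0,(0,1))$, where $\varphi=\xi$. Each lap takes at least $L$ steps. So in $n\le kL$ steps each clock leaves $0$ at most $k$ times, and its labels sum to a point of $\{0,\ldots,k\}^2$. Hence $\varphi$ stays in $\xi+h(Q)=\Xi$. It follows that $|0\rangle\langle0|\otimes\mathsf Z$ is orthogonal to $T_n$.

By (2), the operator
$$Y=G^{1/2}\big(|1\rangle\langle1|\otimes|0\rangle\langle0|\otimes\mathsf Z\big)G^{1/2}$$
is orthogonal to $S_{\Phi^n}$ for $1\le n\le kL$. Thus $c_E(\Phi)>kL=s^2(s-1)/2$.

The operator $Y$ is Hermitian of rank two, and it is traceless because $\mathbb 1\in S_{\Phi^n}$. So it is a multiple of $|\psi_0\rangle\langle\psi_0|-|\psi_1\rangle\langle\psi_1|$ for orthonormal $\psi_0,\psi_1$. By acting on half of one ebit, the sender can prepare either of the states
$$|\eta_\pm\rangle=\big(|\psi_0\rangle|0\rangle\pm|\psi_1\rangle|1\rangle\big)/\sqrt2.$$
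They satisfy $\langle\eta_+|S_{\Phi^n}\otimes\mathbb 1|\eta_-\rangle=0$, so their outputs under $\Phi^n\otimes\mathrm{id}$ are orthogonal. ∎

### B.5 Upper bounds

Throughout this subsection, $\Phi$ is primitive in dimension $d$, with Kraus span $K$, and $K^0=\mathbb C\mathbb 1$. By Fact A.2, neither $K$ nor $K^*$ has a nontrivial invariant subspace. So every nonzero subspace $\mathcal V\subseteq\mathbb C^d$ satisfies
$$\sum_{t=0}^{d-1}K^t\mathcal V=\sum_{t=0}^{d-1}(K^*)^t\mathcal V=\mathbb C^d,\tag{6}$$
because the partial sums grow strictly until they become invariant.

**Lemma B.3.** *If $K^j$ contains a rank-one operator, then $c_E(\Phi)\le c(\Phi)+j+d-1$.*

*Proof.* Let $|u\rangle\langle v|\in K^j$ be nonzero, and write $c=c(\Phi)$. Since $S_{\Phi^c}^\perp$ contains no rank-one operator, $\langle u|S_{\Phi^c}$ is the space of all row vectors. Multiplying that space on the right by a power of $K$ leaves it unchanged, because $K$ has no common kernel. Hence
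$$S_{\Phi^{c+j+t}}\supseteq(K^*)^t|v\rangle\langle u|S_{\Phi^c}K^{j+t}$$
contains every operator with range in $(K^*)^tv$. The operator systems increase with time, so (6) shows that $S_{\Phi^{c+j+d-1}}$ is full. ∎

**Lemma B.4.** *Suppose that $K^j$, with $j\ge1$, contains an operator of rank $r\ge2$. Put $\ell=j+2d$. Then at least one of the following holds.*

- *(a) For some $1\le j'\le3\ell$, the space $K^{j'}$ contains a nonzero operator of rank less than $r$.*
- *(b) For some $1\le j'\le3r^2\ell^{3/2}$, the space $K^{j'}$ contains an operator of rank one.*

*Proof.* Factor the given operator as $UV$, with $U:\mathbb C^r\to\mathbb C^d$ injective and $V:\mathbb C^d\to\mathbb C^r$ surjective. For $t\ge j$, put $B_t=VK^{t-j}U\subseteq\mathbb M_r$. Then
$$B_tB_{t'}\subseteq B_{t+t'},\qquad UB_tV\subseteq K^{t+j},\tag{7}$$
and $M\mapsto UMV$ preserves rank. Assume that (a) fails.

*Step 1: a Heisenberg group.* For $t\le2\ell$, every nonzero element of $B_t$ is invertible. A two-dimensional space of complex square matrices contains a nonzero singular matrix, so $\dim B_t\le1$ for these $t$.

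Let $I=\{t: j\le t\le\ell,\ B_t\ne0\}$, and write $B_t=\mathbb CM_t$ for $t\in I$. By (7), the $M_t$ commute up to scalars. Their classes $\gamma_t$ therefore generate an abelian subgroup $\mathcal G$ of $\mathrm{PGL}_r(\mathbb C)$.

A nonzero subspace $\mathcal V\subseteq\mathbb C^r$ that is invariant under all the $M_t$ contains $V\sum_{i<d}K^iU\mathcal V$, which equals $\mathbb C^r$ by (6). By Burnside's theorem, representatives of $\mathcal G$ span $\mathbb M_r$.

The relation $MM'=\beta([M],[M'])\,M'M$ defines an alternating bicharacter $\beta$ on $\mathcal G$. It is nondegenerate, since only scalars commute with $\mathbb M_r$. Representatives of distinct elements of $\mathcal G$ thus transform by distinct characters under conjugation, so they are linearly independent. Hence $|\mathcal G|=r^2$, and $\beta$ identifies $\mathcal G$ with its character group.

*Step 2: aperiodicity.* We claim that there is no prime $p$ and homomorphism $\chi:\mathcal G\to\mathbb Z_p$ with $\chi(\gamma_t)\equiv t$ for all $t\in I$.

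Otherwise, put $\omega=e^{2\pi i/p}$. By Step 1, some invertible $W$ satisfies $WM_t=\omega^tM_tW$ for all $t\in I$. Thus
$$WVwU-\omega^{j+|w|}VwUW=0\tag{8}$$
for every word $w$ in the Kraus operators of length $|w|\le2d$.

We extend (8) to all words by the standard argument for equivalence of weighted automata. Its left side equals
$$\begin{pmatrix}WV&-\omega^jV\end{pmatrix}\,\tilde w\,\tilde U,\qquad \tilde U=\begin{pmatrix}U\\ UW\end{pmatrix},$$
where $\tilde w$ is the corresponding word in the matrices $K_a\oplus\omega K_a$. The sum of the ranges of $\tilde w\tilde U$ over $|w|\le n$ is a subspace of $\mathbb C^{2d}$, and it grows strictly with $n$ until it becomes invariant. It has therefore stabilized by $n=2d$, and (8) holds for every word.

For large $n$ we have $VK^nU=\mathbb M_r\ni\mathbb 1$. Then (8) gives $\omega^{j+n}=1$ for all large $n$, a contradiction.

*Step 3: short relations.* Call an element of $\mathcal G$ *short* if it equals $\gamma_{t_1}^{a_1}\gamma_{t_2}^{a_2}\gamma_{t_3}^{a_3}$ for some $t_i\in I$ and integers $a_i$ with
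$$a_1t_1+a_2t_2+a_3t_3=0,\qquad |a_i|\le\sqrt{3\ell}.\tag{9}$$
Let $\mathcal G_0$ be the subgroup generated by the short elements. We claim that $\mathcal G/\mathcal G_0$ is cyclic.

If it is not, there are a prime $p$ and a surjection $\chi:\mathcal G\to\mathbb Z_p^2$ that vanishes on $\mathcal G_0$. The vectors $(t,\chi(\gamma_t))$, for $t\in I$, then span $\mathbb Z_p^3$. Indeed, a nonzero linear functional vanishing on them would contradict Step 2 if its first coefficient were nonzero, and would contradict surjectivity otherwise. Choose $t_1,t_2,t_3$ whose vectors form a basis.

Let $b=\lfloor\sqrt{3\ell}\rfloor$. The sum $\sum a_it_i$ takes at most $3\ell b+1<(b+1)^3$ values on $\{0,\ldots,b\}^3$. So (9) has a nonzero solution. After dividing by the greatest common divisor, we may assume that it is nonzero modulo $p$. The corresponding element is short, so $\sum_ia_i(t_i,\chi(\gamma_{t_i}))=0$ in $\mathbb Z_p^3$. This contradicts the choice of basis and proves the claim.

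*Step 4: a rank-one matrix.* The annihilator $\mathcal G_0^\perp$ under $\beta$ is the character group of $\mathcal G/\mathcal G_0$. It is cyclic, so $\beta$ is trivial on it. Extend it to a maximal subgroup $\mathcal I$ on which $\beta$ is trivial. Then $\mathcal I=\mathcal I^\perp\subseteq\mathcal G_0$, and $|\mathcal I|=r$.

Representatives of $\mathcal I$ are $r$ linearly independent commuting matrices. They are diagonalizable, since each has a power that is a nonzero scalar. In a suitable basis they therefore span all diagonal matrices. So the span of the representatives of $\mathcal G_0$ contains a rank-one matrix.

*Step 5: a common length.* Separating the positive and negative exponents in (9), we can write each nontrivial short element as $[M][M']^{-1}$. Here $M$ and $M'$ are products of the $M_t$ that lie in the same space $B_\tau$, with
$$\tau=\tfrac12\sum_i|a_i|t_i\le3\ell^{3/2}.$$

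There is a list of at most $r^2-1$ nontrivial short elements, possibly with repetitions, whose subproducts exhaust $\mathcal G_0$. Indeed, while the set of subproducts is smaller than $\mathcal G_0$, appending some short element enlarges it.

For each entry of the list, choose either its $M$ or its $M'$, and multiply the choices. All the resulting products lie in a single $B_\tau$ with $\tau\le3(r^2-1)\ell^{3/2}$, and their classes fill a coset of $\mathcal G_0$. By Step 4, this $B_\tau$ contains a rank-one matrix. Now (7) gives (b), with $j'=\tau+j$. ∎

**Proof of Theorem 1.4.** If $K$ contains a rank-one operator, Lemma B.3 with $j=1$ gives $c_E\le c+d$.

Otherwise, apply Lemma B.4 repeatedly, starting from $j=1$. Initially $\ell+d\le4d$. Each use of (a) lowers the rank and multiplies $\ell+d$ by at most $3$. So either at most $r-1$ uses of (a) reach rank one, or (b) applies after at most $r-2$ of them. In both cases some $K^j$ contains a rank-one operator, where
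$$j\le\max\Big\{4\cdot3^{r-1}d,\ \ 3r^2\big(4\cdot3^{r-2}d\big)^{3/2}\Big\}\le 6^rr^2d^{3/2}-d .$$
Lemma B.3 completes the proof. ∎

## Appendix C: Auxiliary results

For a graph $\Gamma$, write $x\perp y$ if the vertices $x$ and $y$ are distinct and non-adjacent. Put
$$S_\Gamma=\operatorname{span}\{|x\rangle\langle y|:x\not\perp y\}.$$
This is the operator system of any classical channel with confusability graph $\Gamma$. The largest number of subspaces in a code for it is the independence number of $\Gamma$ [2]. Graphs without edges correspond to noiseless classical channels.

**Proposition C.1.** *Suppose that $S_\Phi\simeq S_{\Phi^2}\simeq S_\Gamma$, and that $S_\Phi\preceq S_\Gamma$ is witnessed by the Kraus span of a channel $\mathcal E$. Then $S_\Gamma$ is equivalent to the operator system of a graph without edges.*

*Proof.* A map $f$ between graphs that preserves $\perp$ gives a trace-preserving encoding, with Kraus operators $|f(x)\rangle\langle x|$. We may therefore replace $\Gamma$ by a smallest induced subgraph into which it has such a map. This amounts to taking the core of the complement [20]. Now every self-map of $\Gamma$ that preserves $\perp$ is a bijection.

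Let $E$ witness $S_\Gamma\preceq S_{\Phi^2}$, and choose unit vectors $\psi_x\in E|x\rangle$. Then $\langle\psi_x|S_{\Phi^2}|\psi_y\rangle=0$ whenever $x\perp y$. Let $A_x$ be the nonempty set of vertices at which the state $\mathcal E(\Phi(|\psi_x\rangle\langle\psi_x|))$ has a nonzero diagonal entry.

If $E'$ and $K$ are the Kraus spans of $\mathcal E$ and $\Phi$, then $K^*E'^*S_\Gamma E'K\subseteq S_{\Phi^2}$. So $x\perp y$ implies $u\perp v$ for all $u\in A_x$ and $v\in A_y$. Hence every choice of $f(x)\in A_x$ preserves $\perp$ and is a bijection. Two bijections cannot differ at exactly one point, so the $A_x$ are distinct singletons.

The states $\mathcal E(\Phi(|\psi_x\rangle\langle\psi_x|))$ are therefore pairwise orthogonal. Since $\mathcal E$ is a channel, so are the states $\Phi(|\psi_x\rangle\langle\psi_x|)$. By Lemma A.5, the independence number of $\Gamma$ equals its number of vertices, so $\Gamma$ has no edges. ∎

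If $\Phi$ is classical, the hypothesis on $\mathcal E$ is automatic: take $\Gamma$ to be its confusability graph and $\mathcal E$ to be the identity.

The pentagon $C_5$ is not equivalent to a graph without edges. Such a graph would have two vertices, by Lemma A.5. Given a witness $E$ from $S_{C_5}$ to its operator system, colour each $x$ by a coordinate on which $E|x\rangle$ does not vanish. This would properly two-colour the complement of $C_5$, which is an odd cycle.

Consequently, no classical channel realizes the sequence $S_{C_5},S_{C_5},\mathbb M_5,\mathbb M_5,\ldots$, and no quantum channel realizes it up to trace-preserving encodings. By Theorem 1.1, a unital primitive channel in dimension $100$ realizes it up to heralded encodings.
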